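# When Can Optimizing Compatibility Match the ε-Cover Bound?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Balcan–Blum model of semi-supervised learning, an algorithm that builds an ε-cover can need far fewer labels than one that optimizes compatibility and training error. We ask whether a better notion of compatibility would remove this gap.

For deterministic notions, in general it would not. Let the class consist of $n$ Boolean features, and let compatibility be any continuous function of the distribution, known exactly. Then on some distribution with a cover of constant size, optimizing over the class needs $\Omega(\log n)$ labels to beat error $1/2$. This is the supervised rate. For deterministic notions that average over single examples, as in the original model, we also give a class on $O(n\log n)$-bit examples where the gap is $O(\log n)$ versus $\Omega(n)$.

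Randomized notions can close the gap. Fix the accuracy and confidence. For every finite class $C$ we construct a notion that uses $O(\log|C|)$ random bits and averages over $O(\log|C|)$-tuples of examples. Its most compatible consistent hypothesis meets the cover bound on labels, with error $O(\epsilon\log(1/\epsilon))$ in place of $O(\epsilon)$. In the worst case, both the number of bits and the tuple length are optimal up to constant factors.

## 1 Introduction

Many semi-supervised methods share one design. Unlabeled data gives each hypothesis a score, and the learner looks for a hypothesis that scores well and fits the labels. Balcan and Blum [3] formalized the score as a *notion of compatibility* $\chi$, and analyzed these methods through uniform convergence.

Their best label bound, however, belongs to a different algorithm. It uses the unlabeled data to build an ε-cover of the compatible hypotheses and lets the labels choose a member of the cover. If a cover of size $p$ exists, about $(\log p)/\epsilon$ labels suffice. They also give a co-training problem in which one label suffices, although after $o(\log n)$ labels a bad hypothesis is still both consistent and compatible with the data.

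That example concerns one particular notion, and its bad hypothesis is nearly constant. One might therefore suspect that the notion was poorly chosen. There are many to choose from.

**Example 1 (single examples):** Margins, and agreement between two views, are averages of a function of one example. These are the *legal* notions of [3].

**Example 2 (pairs):** The probability that $h$ gives different labels to two independent examples measures class balance. Adding it to the score penalizes nearly constant hypotheses.

**Example 3 (batches):** A score may average any function of $k$ independent examples, as contrastive objectives do. This extension is suggested in [4]. We call $k$ the *arity*.

This paper asks whether some notion of compatibility makes optimization as label-efficient as building a cover. For finite classes and fixed accuracy and confidence, we find the following.

- No deterministic notion does so in general, whatever its arity. For the class of $n$ Boolean features, a notion that is continuous in the distribution and evaluated exactly needs $\log_2 n-O(1)$ random bits.

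- For the same class, a notion of arity $k$ loses a factor $\Omega((\log n)/k)$ in labels, however much randomness and unlabeled data it has.

- For every finite class $C$, there is a notion with $2\lceil\log_2|C|\rceil$ random bits and arity $O(\log|C|)$ that does meet the cover bound on labels.

The lower bounds apply to algorithms that output a member of the class. They allow any trade-off between compatibility and training error.

**Relationship to earlier work.** Cover bounds for a known distribution are due to Benedek and Itai [5]. Learners with no access to the distribution cannot always attain them [8]. Golovnev, Pál and Szörényi [12] show that such learners lose a factor $\Theta(\log n)$ on the class of Boolean features. We use the same class, but our lower bounds hold even when the distribution is known exactly.

On the positive side, Asilis et al. [2] show that for finite problems with a known distribution, a randomized form of regularization is optimal up to constants. In [1] they obtain optimal learners from regularizers that see the training points and the test point. Neither result asks the regularizer to be continuous in the distribution or to be an average over small tuples. Dughmi and Pour [10] prove a different barrier to distribution-specific bounds, in terms of calls to an empirical risk minimization oracle. Our bounds place no limit on computation.

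Topological arguments have been used to bound the randomness needed for replicable learning [6, 7], and our first lower bound is in that spirit. Other borrowed tools are credited where they appear.

**Outline of results.** Section 2 defines the algorithms we study. Section 3 gives the lower bound on random bits. Section 4 gives two lower bounds in terms of arity, including the exponential gap for legal notions. Section 5 gives the upper bound and combines it with the lower bounds.

## 2 A Formal Framework

Examples are drawn independently from a distribution $D$ over $X$ and labeled by a target $c^*$ in a finite class $C$. Write $d(g,h)=\Pr_{x\sim D}[g(x)\ne h(x)]$ and $err(h)=d(h,c^*)$. An *ε-cover* of a set of hypotheses is a set of functions containing one within distance $\epsilon$ of each of them. The learner receives $m$ labeled examples, and a hypothesis is *consistent* if it agrees with all of them.

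**Definition 1** A *notion of compatibility* assigns a value $\chi(h,D)\in[0,1]$ to each $h\in C$ and each $D$. It has *arity $k$* if
$$\chi(h,D)=\mathbf E_{x_1,\dots,x_k\sim D}\,[\chi(h,x_1,\dots,x_k)]$$
for some function $\chi:C\times X^k\to[0,1]$. For finite $X$, it is *continuous* if each $\chi(h,\cdot)$ is a continuous function of $D$.

On a finite $X$, a notion of finite arity is a polynomial in $D$, so it is continuous. We call $\chi(h,D)$ the *true* compatibility. Given a separate unlabeled sample $S$ of at least $k$ examples, the *empirical* compatibility is the average of $\chi(h,\cdot)$ over all ordered $k$-tuples of distinct positions in $S$.

**Definition 2** A notion with *$s$ random bits* is a family of notions $\chi_\sigma$ indexed by $\sigma\in\{0,1\}^s$. The seed $\sigma$ is drawn uniformly after $D$ and $c^*$ are fixed. The family is continuous, or has arity $k$, if each member does. It is *deterministic* if $s=0$.

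**Definition 3** Fix an order on $C$ for breaking ties. We say $g$ *outranks* $h$ if $g$ is more compatible, or is equally compatible and comes earlier. An *optimizer* is an algorithm that always outputs a member of $C$ that no consistent hypothesis outranks.

This definition includes choosing the most compatible consistent hypothesis. It includes minimizing training error plus any positive multiple of incompatibility. It also includes minimizing training error above a compatibility threshold, with ties going to the higher-ranked hypothesis.

Our benchmark is the following result. Let $\chi_0$ be a deterministic notion of arity 1, and let $C_{D,\chi_0}(t)=\{h\in C:1-\chi_0(h,D)\le t\}$.

**The cover bound** ([3], Theorem 7). Suppose $c^*\in C_{D,\chi_0}(t)$, and let $p$ be the size of a smallest ε-cover of $C_{D,\chi_0}(t+4\epsilon)$. Given enough unlabeled data, $O(\epsilon^{-1}\log(p/\delta))$ labels suffice to reach error $10\epsilon$ with probability $1-\delta$.

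In our lower bounds the whole class has a small cover, so this bound applies with $\chi_0\equiv1$ and $t=0$.

Throughout, $0<\epsilon\le1/10$ and $\eta=\epsilon/4$. For $n\ge2$, the class of *features* $F_n$ consists of the functions $h_j(x)=x_j$ on $\{0,1\}^n$. We use one elementary fact repeatedly. Suppose a bit equals 1 with probability $\Delta$ and is then flipped independently with probability $\nu\le1/2$. The result equals 1 with probability
$$\nu+(1-2\nu)\Delta\ \ge\ \min(\Delta,1/2).\tag{1}$$

## 3 Continuous notions: a fixed-point bound

Our first hard distributions make each feature a noisy threshold on a hidden number. The features then lie essentially on a line, so they have a small cover.

We would like to leave most thresholds at the middle of the line and move only poorly scored ones toward the ends, where the targets will be. Moving a threshold changes the distribution, and therefore the scores. Brouwer's theorem resolves this circularity.

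**Theorem 1** *Let $\chi$ be a continuous notion on $F_n$ with $s$ random bits. There are a distribution $D$ and a target $c^*\in F_n$ with the following properties. The class $F_n$ has an ε-cover of size at most $\lceil2/\epsilon\rceil$. For every $m$, every optimizer of true compatibility has error at least $1/2$ with probability at least*
$$\frac12\left(1-\exp\left(-\frac{n\,\eta^m}{3\cdot2^s}\right)\right).$$
*If $s=0$, the leading factor $1/2$ can be dropped.*

**Proof:** *The distributions.* For $v\in[0,1]^n$, define $D_v$ as follows. Draw $z$ uniformly from $[0,1]$, set $x_j=\mathbf 1[z\le v_j]$, and flip each coordinate independently with probability $\eta$. The map $v\mapsto D_v$ is continuous. By (1), for $i\ne j$,
$$d(h_i,h_j)=\nu+(1-2\nu)|v_i-v_j|,\qquad \nu=2\eta(1-\eta)\le\epsilon/2.\tag{2}$$
Split $[0,1]$ into $\lceil2/\epsilon\rceil$ equal intervals, and take one feature from each interval that contains a threshold. By (2), these features form an ε-cover.

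*The scores.* Number the features in tie-breaking order. Let $I_0$ be the first $\lfloor n/2\rfloor$ indices and $I_1$ the rest. Put
$$K=\left\lceil\lfloor n/2\rfloor/2^s\right\rceil\ \ge\ n/(3\cdot 2^s).$$
For $b\in\{0,1\}$, let $\theta_{\sigma,b}(v)$ be the $K$-th largest of the values $\chi_\sigma(h_j,D_v)$ with $j\in I_b$. For $j\in I_b$, define the continuous function
$$g_j(v)=\max_\sigma\,\big[\chi_\sigma(h_j,D_v)-\theta_{\sigma,b}(v)\big].$$
For each seed, at most $K-1$ members of $I_b$ score strictly above $\theta_{\sigma,b}$. Since $2^s(K-1)<|I_b|$,
$$\min_{j\in I_b}g_j(v)\le0\qquad\text{for all }v\text{ and }b.\tag{3}$$

*The fixed point.* Let $\lambda\in[0,1]^n$ range over vectors that sum to 1 on each of $I_0$ and $I_1$. Associate with $\lambda$ the thresholds
$$v_j=\tfrac12-\tfrac12\min(1,n\lambda_j)\quad(j\in I_0),\qquad v_j=\tfrac12+\tfrac12\min(1,n\lambda_j)\quad(j\in I_1).$$
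We use the map from Nash's proof [14]. For $j\in I_b$, set
$$\bar g_b=\sum_{i\in I_b}\lambda_ig_i(v),\qquad \varphi_j=\max(0,\bar g_b-g_j(v)),\qquad \lambda_j'=\frac{\lambda_j+\varphi_j}{1+\sum_{i\in I_b}\varphi_i}.$$
This maps a product of two simplices continuously into itself, so it has a fixed point $\lambda$. At that point, $\lambda_j\sum_{i\in I_b}\varphi_i=\varphi_j$ for all $j\in I_b$.

Some $j\in I_b$ has both $\lambda_j>0$ and $g_j\ge\bar g_b$. For this $j$ we have $\varphi_j=0$, and hence $\sum_{i\in I_b}\varphi_i=0$. So $g_i\ge\bar g_b$ for all $i\in I_b$, which forces every $j$ with $\lambda_j>0$ to minimize $g_j$ over $I_b$.

Let $D=D_v$ for this $\lambda$, and call $j$ *moved* if $v_j\ne1/2$, that is, if $\lambda_j>0$. By (3),
$$\chi_\sigma(h_j,D)\le\theta_{\sigma,b}\qquad\text{for every moved }j\in I_b\text{ and every }\sigma.\tag{4}$$

*The target.* Each $I_b$ contains an index with $\lambda_j\ge1/n$, whose threshold is therefore $b$. Call that feature $c_b$. By (2), every feature at distance less than $1/2$ from $c_b$ is a moved member of $I_b$.

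Fix a seed. If $\theta_{\sigma,0}\ge\theta_{\sigma,1}$, then by (4) the top $K$ members of $I_0$ outrank every moved member of $I_1$, because ties favor $I_0$. Otherwise the top $K$ members of $I_1$ outrank every moved member of $I_0$. So there is a $b$ such that, for at least half of the seeds, $K$ members of $I_{1-b}$ outrank every feature at distance less than $1/2$ from $c_b$. Take $c^*=c_b$ and fix such a seed.

Condition on the hidden numbers and the labels of the $m$ examples. Each of these $K$ features is consistent with probability at least $\eta^m$, independently of the others. So one of them is consistent with probability at least $1-\exp(-K\eta^m)$. In that event, no optimizer can output a feature of error less than $1/2$. When $s=0$ there is only one seed, so the factor $1/2$ is not lost. ∎

For fixed $\epsilon$, a deterministic continuous notion therefore needs $\Omega(\log n)$ labels, while the cover bound is constant. Any consistent learner succeeds on $F_n$ with $O(\log n)$ labels, so the gap is as large as it can be.

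Breaking ties uniformly at random does not help a deterministic notion when $\eta^m\ge n^{-1/4}$. To see this, run the proof with $|I_1|=\lceil\sqrt n\rceil$ and with $\theta_b$ the smallest score in $I_b$. If $\theta_1>\theta_0$, ties play no role, and some member of $I_1$ is consistent with target $c_0$ with probability $1-o(1)$. Otherwise take target $c_1$. With probability $1-o(1)$, $\Omega(n^{3/4})$ members of $I_0$ are consistent, and a random order puts one of them ahead of all of $I_1$.

## 4 Notions of small arity

### 4.1 Unlimited randomness

Theorem 1 leaves room for randomized notions. It also leaves room for empirical compatibility, since an unlabeled sample supplies randomness of its own. We now show that neither helps when the arity is small.

The reason is that comparing two scores of arity $k$ amounts to evaluating a polynomial threshold function of degree $k$, as in [13]. Such functions cannot recognize a random set.

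**Theorem 2** *Let $\chi$ be a notion of arity $k$ on $F_n$, with any number of random bits. Let hypotheses be ranked by true compatibility, or by empirical compatibility on an unlabeled sample of any given size. There are $D$ and $c^*\in F_n$ with the following properties. The class $F_n$ has an ε-cover of size at most $2^{50k}$. For every $m$, every optimizer has error at least $1/4$ with probability at least*
$$\tfrac13\big(1-\exp(-(n-1)\eta^m/10)\big).$$

**Proof:** Let $r=300k$. By Hoeffding's inequality, a Hamming ball of radius $r/4$ contains at most an $e^{-r/8}$ fraction of $\{0,1\}^r$. So we can greedily choose a set $W\subseteq\{0,1\}^r$ of $2^{50k}$ words at pairwise distance more than $r/4$.

Call $P\subseteq W$ a *threshold set* if $P=\{a\in W:f(a)>0\}$ for a real polynomial $f$ of degree at most $k$. Since $W$ is finite, the sets $\{a\in W:f(a)\ge0\}$ are also threshold sets. On $\{0,1\}^r$ these polynomials form a space of dimension at most $(er/k)^k\le2^{10k}$. By Sauer's lemma there are at most $(|W|+1)^{2^{10k}}$ threshold sets.

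Let $U$ be a uniformly random half of $W$. By Hoeffding's inequality for sampling without replacement, the density of a fixed $P$ in $U$ is within $1/20$ of its density in $W$, except with probability $2e^{-|W|/400}$. A union bound gives a set $U$ such that
$$\Big|\Pr_{a\in U}[a\in P]-\Pr_{a\in W\setminus U}[a\in P]\Big|\le\frac1{10}\qquad\text{for every threshold set }P.\tag{5}$$

Given words $a_1,\dots,a_n\in W$, define a distribution as follows. Draw $z$ uniformly from $\{1,\dots,r\}$, set $x_j=a_j(z)$, and flip each coordinate independently with probability $\eta$. Features with the same word are within distance $\epsilon$, which gives the cover. By (1), features with different words are at distance at least $1/4$.

Choose $i$ uniformly and let $c^*=h_i$. Draw $a_i$ uniformly from $W\setminus U$, and draw the other words independently and uniformly from $U$. Every feature other than the target now has error at least $1/4$.

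Let $j\ne i$ be uniform. We claim that $h_j$ outranks $h_i$ with probability at least $2/5$. If $a_i$ were drawn from $U$, the ordered pair $(i,j)$ would be independent of the ranking, and the probability would be exactly $1/2$.

To compare the two experiments, fix $i$, $j$, the seed and the other words. In the empirical case, also fix the hidden indices and noise bits of the unlabeled sample. Given its hidden indices and noise bits, a $k$-tuple of examples depends on at most $k$ coordinates of $a_i$. So every compatibility, true or empirical, is a polynomial of degree at most $k$ in $a_i$. The values of $a_i$ for which $h_j$ outranks $h_i$ therefore form a threshold set, and (5) proves the claim.

Let $Y$ be the fraction of the other features that outrank the target. Since $\mathbf E[Y]\ge2/5$ and $Y\le1$, we have $\Pr[Y\ge1/10]\ge1/3$. Fix $i$ and the words so that this inequality holds over the seed and the unlabeled sample. As in Theorem 1, condition on the hidden indices and labels of the labeled sample. Each outranking feature is then consistent independently with probability at least $\eta^m$, and the theorem follows. ∎

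For fixed $\epsilon$, the cover bound on this distribution is $O(k)$, while optimizers need $\Omega(\log n)$ labels.

### 4.2 An exponential gap on short examples

The gaps above are logarithmic in the length of an example. For deterministic notions of small arity, the gap can be nearly linear in that length. The idea is to let the distribution hold a secret sharing of the target, using Shamir's scheme [15].

Let $n\ge4/\epsilon$, and let $q$ be a prime with $n<q\le2n$. Fix sets $A,B\subseteq\mathbb F_q$ with $|A|=(q-1)/2$ and $|B|=\lfloor\epsilon q/2\rfloor$. Then $\eta\le|B|/q\le\epsilon/2$. An example is a tuple $(x,y,x',y')$ with $x,x'\in\mathbb F_q^n$ and $y,y'\in\mathbb F_q$, so it has $O(n\log n)$ bits. Let $H_n$ consist of the functions
$$h_u(x,y,x',y')=\mathbf 1[\langle u,x\rangle+y\in A]\ \oplus\ \mathbf 1[\langle u,x'\rangle+y'\in B],\qquad u\in\{\pm1\}^n.$$

**Theorem 3** *Let $\chi$ be a deterministic notion on $H_n$ of arity $k\le n/(2\log_2(2n))$. There are $D$ and $c^*\in H_n$ with the following properties. The class $H_n$ has an ε-cover of size at most $(2n)^{k+1}$. For every $m$, every optimizer of true compatibility has error at least $2/5$ with probability at least $1-4(2/\eta)^m2^{-n/2}$.*

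**Proof:** A *curve* is a polynomial map $P:\mathbb F_q\to\mathbb F_q^n$ of degree at most $k$ with $P(0)\in\{\pm1\}^n$. Define $D_P$ as follows. Draw $z\in\mathbb F_q\setminus\{0\}$ and $\alpha\in\mathbb F_q$, set $x=\alpha P(z)$, and draw $y,x',y'$. All draws are uniform and independent. The target for $D_P$ is $h_{P(0)}$.

*Distances.* The first bit in the definition of $h_u$ depends on $u$ only through the polynomial $\langle u,P(\cdot)\rangle$. There are at most $q^{k+1}$ such polynomials. Hypotheses with the same polynomial are within distance $2|B|/q\le\epsilon$, which gives the cover.

The target's polynomial has constant term $n$. If $u$ differs from $P(0)$ in $j\ge1$ places, its constant term is $n-2j\not\equiv n\pmod q$. The two polynomials therefore agree on at most a $k/(q-1)\le1/10$ fraction of the nonzero $z$. At any other $z$, the values $\langle u,x\rangle+y$ and $\langle P(0),x\rangle+y$ are independent and uniform. So the first bits differ with probability at least $\frac9{10}\cdot\frac{1-q^{-2}}2\ge\frac25$. By (1), every hypothesis other than the target has error at least $2/5$.

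*Many hypotheses outrank some target.* Consider pairs $(P,u)$ with $u\in\{\pm1\}^n$ and $u\ne P(0)$. Call such a pair *lost* if $h_u$ outranks $h_{P(0)}$ under $D_P$.

Fix a pair, and write $w=P(0)$. For a scalar polynomial $\phi$ of degree at most $k$, let $P_\phi=P+\phi\cdot(u-w)$. The *class* of $(P,u)$ is
$$\{(P_\phi,u):\phi(0)=0\}\ \cup\ \{(P_\phi,w):\phi(0)=1\}.$$
Two pairs share a class exactly when they have the same unordered set $\{w,u\}$ and their curves differ by a polynomial multiple of $u-w$. So the classes partition the pairs, and each has size $2q^k$.

The values of a uniformly random $\phi$ at any $k$ nonzero points have the same joint law whether we require $\phi(0)=0$ or $\phi(0)=1$. Since $\chi$ has arity $k$, the function
$$f(\phi)=\chi(h_w,D_{P_\phi})-\chi(h_u,D_{P_\phi})$$
has the same average over the two halves of the class.

Suppose the class had no lost pair. Then $f\ge0$ on the first half and $f\le0$ on the second. Because the tie-breaking order is fixed, one of these inequalities is strict throughout its half. This contradicts the equality of the averages.

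Hence at least a $1/(2q^k)$ fraction of all pairs are lost. So for some $P$, the number $K$ of hypotheses that outrank the target satisfies
$$K\ge\frac{2^n-1}{2q^k}\ge\frac{2^{n/2}}4.$$

*One of them is consistent.* Take $D=D_P$, and condition on the $(x,y)$ parts of the labeled examples. Fix a labeling in $\{0,1\}^m$. Each of the $K$ hypotheses produces it with probability at least $\eta^m$. These events are pairwise independent, because the values $\langle u,x'\rangle+y'$ are. By Chebyshev's inequality, the probability that none occurs is at most $1/(K\eta^m)$. A union bound over the $2^m$ labelings completes the proof. ∎

For the legal notions of [3] we have $k=1$. With $\epsilon$ fixed, a cover then needs $O(\log n)$ labels, while every legal notion needs $\Omega(n)$.

## 5 ε-Cover-based bounds by optimization

We now show that logarithmic arity and logarithmically many random bits are enough. This holds even for the most basic optimizer, which returns a most compatible consistent hypothesis.

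Giving high scores to the members of a cover would not work, since none of them may be consistent. We instead reweight $C$ until the hypotheses consistent with the target on a fresh sample typically have substantial total weight. The update is a relative of the specialists update of [11]. We then turn weights into scores by priority sampling [9], which needs only pairwise independence [16].

**Theorem 4** *Let $C$ be finite with $|C|\ge2$, and let $\chi_0$ be a deterministic notion of arity 1. Let $t\in[0,1]$ and $0<\delta\le1/10$. There is a notion $\chi$ with $2\lceil\log_2|C|\rceil$ random bits and arity*
$$k=O\left(\frac1{\epsilon^2}\ln\frac{|C|}\delta+\frac{\ln|C|}{\epsilon\delta}\right)$$
*with the following property. Let $D$ be any distribution and $c^*\in C_{D,\chi_0}(t)$. Let $p$ be the size of a smallest ε-cover of $C_{D,\chi_0}(t+4\epsilon)$. If*
$$m\ge\frac1\epsilon\ln\frac{2p}{\delta^4},$$
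*then with probability at least $1-14\delta$, every most compatible consistent hypothesis has error at most $25\epsilon\ln(1/\epsilon)$. This holds for true compatibility, and for empirical compatibility on an unlabeled sample of any size at least $k$.*

**Proof:** Write $\gamma=\epsilon\ln(1/\epsilon)\ge\epsilon$. For a sequence $B$ of examples, let $h(B)$ be its labeling by $h$, and let $V(h,B)=\{g\in C:g(B)=h(B)\}$. We first define weights $\pi_Z$ on $C$ from a $k$-tuple $Z$ of unlabeled examples.

*A cover.* Use the first $O(\epsilon^{-2}\ln(|C|/\delta))$ examples of $Z$ to estimate all distances and all values $\chi_0(h,D)$. With probability at least $1-\delta$, every estimate is within $\epsilon$ of its true value. Among the hypotheses of estimated incompatibility at most $t+\epsilon$, choose by a fixed rule a maximal set $G$ with pairwise estimated distances above $3\epsilon$. If there are no such hypotheses, let $G$ be a fixed singleton.

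Suppose the estimates are accurate. Then $G\subseteq C_{D,\chi_0}(t+2\epsilon)$, and its members are more than $2\epsilon$ apart. Hence $|G|\le p$. By maximality, some member of $G$ is within $4\epsilon$ of $c^*$.

For a sequence $B$, define a distribution $Q_B$ on its labelings: choose $g\in G$ uniformly, and flip each bit of $g(B)$ independently with probability $\epsilon$.

*Reweighting.* Let $\ell_j=2^j\lceil1/\epsilon\rceil$ for $j=1,\dots,J$, where $J$ is the first index with $\ell_J\ge\epsilon^{-1}\ln(|C|/\delta)$. For each $j$, put $\ell=\ell_j$ and $T=\lceil\ln|C|/(\delta\epsilon\ell)\rceil$. Take disjoint blocks $B_1,\dots,B_T$ of length $\ell$ from the rest of $Z$. The same examples are reused for every $j$, so the stated $k$ suffices.

Start with $w_1(h)=1/|C|$, and set
$$w_{i+1}(h)=w_i(h)\left(1-\delta+\delta\,\frac{Q_{B_i}(h(B_i))}{w_i(V(h,B_i))}\right).$$
The total weight stays at most 1, because the sets $V(h,B_i)$ partition $C$ and $Q_{B_i}$ is a distribution. Let $\bar w^{(j)}$ be the average of $w_1,\dots,w_T$, and put $\pi_Z=\sum_j2^{-j}\bar w^{(j)}$.

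*The notion.* Let $M=2^{\lceil\log_2|C|\rceil}$, and identify $C$ with a subset of $\mathbb F_M$. The seed specifies a random affine map of $\mathbb F_M$. Reading its values as integers gives pairwise independent numbers $R_h$, each uniform on $\{1,\dots,M\}$. Define
$$\chi_\sigma(h,Z)=\pi_Z(h)/R_h.$$
Let $\pi$ be the average of $\pi_Z$ over $Z\sim D^k$, or over the tuples of the unlabeled sample in the empirical case. The compatibility of $h$ is $\pi(h)/R_h$. The weights $\pi$ sum to at most 1 and are independent of the seed and the labeled sample.

*Consistent hypotheses have large total weight.* If $m>\ell_J$, a union bound shows that with probability $1-\delta$ every consistent hypothesis has error at most $\epsilon$. Otherwise, choose $j$ with $m\le\ell=\ell_j\le2m$. For the analysis, extend the labeled sample to an independent sample $L$ of length $\ell$.

Call round $i$ *deficient* if
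$$w_i(V(c^*,B_i))\le\delta e^{-\epsilon\ell}\,Q_{B_i}(c^*(B_i)).$$
A deficient round multiplies the weight of $c^*$ by at least $e^{\epsilon\ell}$. Any other round multiplies it by at least $1-\delta\ge e^{-2\delta}$. This weight starts at $1/|C|$ and never exceeds 1. So the number of deficient rounds is at most
$$\frac{\ln|C|+2\delta T}{\epsilon\ell}\le3\delta T.$$

The block $B_i$ is independent of $(G,w_i)$ and has the same law as $L$. Hence, for $Z\sim D^k$ and a uniform $i\le T$,
$$w_i(V(c^*,L))>\delta e^{-\epsilon\ell}\,Q_L(c^*(L))$$
except with probability $3\delta$.

Suppose the estimates defining $G$ are accurate. By the Chernoff bound, the member of $G$ closest to $c^*$ makes at most $8\epsilon\ell$ mistakes on $L$, except with probability $e^{-4\epsilon\ell/3}\le\delta$. In that case
$$Q_L(c^*(L))\ge\frac1p\,\epsilon^{8\epsilon\ell}(1-\epsilon)^\ell\ge\frac1p\,e^{-10\gamma\ell}.$$
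Altogether, $w_i(V(c^*,L))\ge(\delta/p)e^{-11\gamma\ell}$ except with probability $5\delta$.

By Markov's inequality, with probability at least $1-10\delta$ over the data, this bound holds for at least half of the pairs $(Z,i)$ in the average defining $\pi$. Let $V\supseteq V(c^*,L)$ be the set of consistent hypotheses. Since $2^j\le\epsilon\ell\le e^{\gamma\ell}$ and $\ell\le2m$, we obtain
$$\pi(V)\ge\mu,\qquad\text{where }\mu=\frac\delta{2p}\,e^{-24\gamma m}.\tag{6}$$

*Bad consistent hypotheses have small total weight.* Let $V'\subseteq V$ contain the consistent hypotheses of error above $25\gamma$. Then $\mathbf E[\pi(V')]\le e^{-25\gamma m}$. By Markov's inequality and the assumption on $m$, with probability at least $1-\delta$,
$$\pi(V')\le e^{-25\gamma m}/\delta\le\delta^2\mu.\tag{7}$$

*The seed.* Fix data satisfying (6) and (7). Say that $h$ *passes* if its compatibility is at least $\delta\mu/M$. If $\pi(h)\ge\delta\mu$, then $h$ always passes. Otherwise its probability of passing lies between $\pi(h)/(\delta\mu)-1/M$ and $\pi(h)/(\delta\mu)$.

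By (7), the probability that some member of $V'$ passes is at most $\delta$. By (6), either some member of $V$ always passes, or the expected number that pass is at least $1/\delta-1\ge1/(2\delta)$. In the second case, pairwise independence and Chebyshev's inequality show that one passes with probability at least $1-2\delta$.

If a member of $V$ passes and no member of $V'$ does, every most compatible consistent hypothesis lies outside $V'$. The total failure probability is at most $10\delta+\delta+3\delta=14\delta$. ∎

We can now combine the bounds. Fix $\epsilon=1/1000$. Say that a notion *matches covers* on $C$ if some optimizer of true compatibility has the following guarantee. For every $D$ and every target in $C$, it reaches error below $1/4$ with probability at least $3/4$ from $O(1+\log p)$ labels, where $p$ is the size of a smallest ε-cover of $C$.

**Corollary 5** *Every finite class $C$ with $|C|\ge2$ has a notion that matches covers, with $2\lceil\log_2|C|\rceil$ random bits and arity $O(\log|C|)$. For $C=F_n$, every notion of finite arity that matches covers has at least $\log_2|C|-O(1)$ random bits and arity $\Omega(\log|C|)$.*

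**Proof:** For the upper bound, apply Theorem 4 with $\chi_0\equiv1$, $t=0$ and $\delta=1/56$, and note that $25\epsilon\ln(1/\epsilon)<1/4$.

On the distribution of Theorem 1, matching covers means succeeding with $m=O(1)$. This forces $n\eta^m/2^s=O(1)$, so $s\ge\log_2n-O(1)$. On the distribution of Theorem 2, it means succeeding with $m=O(k)$. This forces $n\eta^m=O(1)$, so $k=\Omega(\log n)$. ∎

## 6 Conclusions

The advantage of covers over optimization cannot in general be blamed on a poor choice of compatibility notion. On the class of Boolean features it persists for every deterministic notion that is continuous in the distribution. Removing it takes $\Theta(\log|C|)$ random bits and arity $\Theta(\log|C|)$. At fixed accuracy, that arity is as large as the whole unlabeled sample needed to build a cover.

Our lower bounds concern particular classes and algorithms that output a member of the class. They do not settle the question for linear separators. Theorem 2 uses covers that grow with the arity, and we do not know whether covers of constant size already force large arity on randomized notions. Finally, the notion of Theorem 4 enumerates $C$ and loses a factor $\log(1/\epsilon)$ in error. It would be interesting to know when these costs can be avoided.
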